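# Where Does SGD Stop Sharpening? An Exactly Solvable Model with a 4/3-Moment Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient noise can move SGD toward sharper minima. Descriptions of this effect that expand in the learning rate $\eta$ lose their validity at sharpness of order $1/\eta$, so they cannot say where the sharpening ends. We answer this question for the SGD iteration itself, on a two-layer linear network that is narrower than the rank of its teacher. The inputs are Gaussian, and the dimensions and batch size are arbitrary and fixed. From almost every initialization, as $\eta\to0$, the Hessian spectrum follows a closed-form square-root law for order $\eta^{-4}$ steps. With noiseless labels, this law ends at the stability threshold of the moment of order $4/3$, which lies strictly between the mean-square threshold and $2/\eta$. Loss spikes begin at the mean-square threshold and grow with an explicit exponent. At the $4/3$ threshold the first catapult occurs, and divergence acquires a non-vanishing probability. Label noise of size $\eta^\gamma$, with $1<\gamma\le2$, changes the order of the moment to $4/(1+\gamma)$.

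## 1 Introduction

Xu, Beneventano, Chuang and Ziyin [1] computed the sharpness of a deep linear network under the ansatz that SGD minimizes its gradient fluctuation. Their answer grows without bound as the label noise becomes anisotropic. Since SGD cannot be stable at arbitrarily large sharpness, something must eventually take over from the ansatz. They left three problems open: the dynamics of the sharpening, the role of higher orders in $\eta$, and the connection with the edge of stability.

We solve these problems in a case that [1] mentions only in a footnote, that of a network too narrow to represent its teacher. We take two layers. The part of the teacher that is not learned then acts as maximally anisotropic label noise. Pashakhanloo and Zavatone-Veth [2] found the resulting drift in linear autoencoders and derived effective dynamics for it. They predicted saturation at a stability threshold, which is about $2/\eta$ in their simulations. We determine the threshold in the limit $\eta\to0$ by following the discrete iteration from initialization to instability. Our contributions are:

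1. We prove a closed-form law for the Hessian spectrum, up to sharpness of order $1/\eta$. It requires no ansatz, no aligned or balanced initialization, and no assumption on the trajectory.
2. We locate the end of this law. With noiseless labels:
   - (a) at the mean-square threshold, loss spikes appear, but sharpening continues unchanged;
   - (b) at the $4/3$-moment threshold, catapults begin and SGD diverges with probability bounded away from zero;
   - (c) until the weights degenerate, SGD spends a vanishing fraction of its steps at sharper minima.
3. We show that every order in $[4/3,2)$ defines the edge for some level of label noise. No single moment criterion therefore describes the edge of stability of SGD, even in this one model.

## 2 Which edge?

**Candidate thresholds.** For gradient descent the edge of stability is $\lambda_{\max}=2/\eta$ [4], and its analogue for SGD is under debate [5]. Linearized SGD is a product of random matrices, and each moment of this product becomes unstable at a different sharpness. The usual criterion is the second moment [6, 7]. Higher moments [8] and the Lyapunov exponent [9] have also been proposed. Linearizing at one minimum cannot decide among them, because the answer depends on how fast the sharpness is being driven up.

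**The residual as label noise.** At a minimum of a narrow network, the residual is orthogonal to the range of the last layer. It produces gradient noise in that layer and none in the layer below. SGD tends to balance the gradient noise of adjacent layers [3], and here it cannot succeed. The last layer therefore keeps growing, for generic data.

**Spikes and catapults.** We distinguish a *spike*, any visible rise of the loss, from a *catapult*, a rise large enough to change the sharpness at leading order. In our model a catapult needs a loss of order $\eta^{-2}$. The two events have different thresholds.

## 3 An exactly solvable model

**Notation.** We write $|\cdot|$ for the Frobenius norm, $U^+$ for the pseudoinverse, and $\preceq$ for the semidefinite order. A prime denotes the value after one step, and $\Delta$ denotes the increment.

### 3.1 Model and loss function

The network is $f_\theta(x)=UWx$, with $U\in\mathbb R^{d_y\times h}$ and $W\in\mathbb R^{h\times d_x}$. The data are

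$$y=Vx+\epsilon,\qquad x\sim N(0,\Sigma_x),\qquad \epsilon\sim N(0,\sigma^2\Sigma_0),$$

where $x$ and $\epsilon$ are independent and $\Sigma_x,\Sigma_0\succ0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma_x$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be those of $\Lambda=V\Sigma_xV^T$. We assume

$$\lambda_h>\lambda_{h+1}>0.$$

Let $\Lambda_h$ be the best rank-$h$ approximation of $\Lambda$, and let $\nu=\sum_{j>h}\lambda_j$ be the variance that cannot be fitted. The undercomplete autoencoder is the case $V=I$, $\sigma=0$.

The loss is $L=\frac12\mathbb E|y-UWx|^2$, and the excess loss is $\mathcal E=L-\min L$. Each step draws $B$ fresh samples. With $R=V-UW$, SGD reads

$$U'=U+\eta\Gamma W^T,\qquad W'=W+\eta U^T\Gamma,\qquad \Gamma=RX+\xi, \tag{1}$$

where $X=\frac1B\sum_i x_ix_i^T$ and $\xi=\frac1B\sum_i\epsilon_ix_i^T$.

We fix an initialization from which gradient flow converges to a global minimum. For two layers and a full-rank input covariance, Lebesgue-almost every initialization has this property [10, Theorems 5 and 39].

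### 3.2 Sharpness

As in [1], let $T=\operatorname{Tr}\nabla^2L$. Direct differentiation gives

$$T=|U|^2\operatorname{Tr}\Sigma_x+d_y\operatorname{Tr}W\Sigma_xW^T,\qquad
\nabla^2L=(U^TU\otimes\Sigma_x)\oplus0+O(1+|U||W|+|W|^2). \tag{2}$$

Gradient flow conserves the charge $Q=U^TU-WW^T$. The following known calculation (see [2, 3]) shows how SGD changes it.

**Lemma 1.** *Every step satisfies*

$$\Delta Q=\eta^2\big(W\Gamma^T\Gamma W^T-U^T\Gamma\Gamma^TU\big).$$

*At a global minimum with $\sigma=0$, the second term vanishes and $\mathbb E\,\Delta Q=\eta^2(\nu/B)W\Sigma_xW^T\succ0$.*

On the global minima, the gradient fluctuation is

$$B^{-1}\big[(\nu+\sigma^2\operatorname{Tr}\Sigma_0)\operatorname{Tr}W\Sigma_xW^T+\sigma^2\operatorname{Tr}\Sigma_x\operatorname{Tr}U^T\Sigma_0U\big].$$

For small $\sigma$ its minimizers have sharpness of order $1/\sigma$, and for $\sigma=0$ it has no minimizer. The ansatz of [1] thus predicts an unstable solution when $\sigma\ll\eta$. This is the regime we study. We set

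$$\sigma=\eta^{\gamma_0},\qquad \gamma_0\in(1,\infty],\qquad \gamma=\min(\gamma_0,2),$$

where $\gamma_0=\infty$ means noiseless labels.

### 3.3 Moment thresholds

For independent copies $X_i$ of $X$, define

$$\rho_\alpha(s)=\lim_{n\to\infty}\big(\mathbb E|(I-sX_1)\cdots(I-sX_n)|^\alpha\big)^{1/n}.$$

This is the growth factor of the $\alpha$-th moment of the error in linear regression with learning rate $s$.

**Lemma 2.** *For each $\alpha>1$ there is $s_\alpha\in(0,2/\mu_1)$ such that $\rho_\alpha(s)<1$ for $0<s<s_\alpha$ and $\rho_\alpha(s)>1$ for $s>s_\alpha$. The map $\alpha\mapsto s_\alpha$ is continuous and strictly decreasing.*

*Moreover, $\mathbb E|v(I-sX_1)\cdots(I-sX_n)|^\alpha$ tends to $0$ below $s_\alpha$ and to $\infty$ above it. The convergence is uniform over unit row vectors $v$ and compact intervals of such $s$.*

### 3.4 Main result

Define

$$t_\alpha=\frac{Bs_\alpha^2}{2\nu\lambda_1},\qquad \alpha_*=\frac4{1+\gamma},\qquad s_*=s_{\alpha_*},\qquad t_*=t_{\alpha_*}.$$

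For noiseless labels, $\alpha_*=4/3$.

**Theorem 1.** *Let $\eta\to0$, with $V,\Sigma_x,\Sigma_0,h,B,\gamma_0$ and the initialization fixed. Limits of random quantities are in probability.*

**(i) Sharpening.** *For every $t<t_*$,*

$$\max_{k\le t\eta^{-4}}\left|\eta U_kU_k^T-\Big(\frac{2\nu\eta^4k}{B}\Lambda_h\Big)^{1/2}\right|\to0,\qquad \max_{k\le t\eta^{-4}}\eta|W_k|^2\to0. \tag{3}$$

*For every $a>0$, with probability tending to one, all but $O(\eta^{-2})$ of these steps have $\mathcal E_k\le a$.*

**(ii) Spikes.** *If $\alpha>4/\gamma$, then $\max\{\mathcal E_k:\eta^{-2}\le k\le t_\alpha\eta^{-4}\}\to0$. If $\alpha_*<\alpha<4/\gamma$, then*

$$\max_{k\le t_\alpha\eta^{-4}}\mathcal E_k=\eta^{-(8/\alpha-2\gamma)+o(1)}. \tag{4}$$

**(iii) Catapult and divergence.** *Let $\tau_{\rm cat}$ be the first step with $\mathcal E_k\ge\eta^{-2}/\log(1/\eta)$. Then*

$$\eta^4\tau_{\rm cat}\to t_*.$$

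*For every $t>t_*$ there is $p>0$ with the following property. For all small $\eta$, with probability at least $p$, some $k\le t\eta^{-4}$ satisfies $\mathcal E_{k+j}\ge\eta^{-2}2^{2^j}$ for all $j\ge0$.*

**(iv) Ceiling.** *Fix $M,t,a>0$. Let $\tau_M$ be the first step $k\ge t_*\eta^{-4}/2$ at which $\eta T>M$ or $\eta\lambda_{\min}(U^TU)<1/M$. There is $c>0$ such that the expected number of steps $t_*\eta^{-4}/2\le k<\min(\tau_M,t\eta^{-4})$ with*

$$\mathcal E_k\le c\qquad\text{and}\qquad\eta\lambda_{\max}(\nabla^2L(\theta_k))\ge\mu_1s_*+a$$

*is $O(\eta^{-4+c})$.*

By (2) and (3), $\eta\lambda_{\max}(\nabla^2L)$ reaches $\mu_1s_\alpha$ at time $t_\alpha\eta^{-4}$. The edge is therefore at $\lambda_{\max}=\mu_1s_*/\eta$. Its position depends on the inputs, the batch size and $\gamma$. The teacher determines only how long SGD takes to reach it.

## 4 Insights

**The spectrum forgets the initialization.**

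**Corollary 1.** *Let $t<t_*$ and $k=\lfloor t\eta^{-4}\rfloor$. The eigenvalues of $\eta\nabla^2L(\theta_k)$ converge to*

$$\mu_l\sqrt{2\nu\lambda_it/B}\qquad(i\le h,\ l\le d_x),$$

*together with $hd_y$ zeros. In particular,*

$$\eta T(\theta_k)\to\operatorname{Tr}\Sigma_x\,\sqrt{2\nu t/B}\,\sum_{i\le h}\sqrt{\lambda_i}.$$

Lowering the learning rate postpones the edge, but does not avoid it.

**Where $4/3$ comes from.** The following count explains the exponent, and the appendix gives the proof. At sharpness of order $1/\eta$, noise raises $\eta\lambda_{\max}$ by about $\eta^4$ per step. The first layer solves a noiseless regression problem whose target moves by about $\eta^2$ per step, because the last layer jitters. To remove a constant fraction of the sharpness, the first layer's error must grow from $\eta^2$ to $\eta^{-1}$. At the threshold $s_\alpha$, an amplification by $\eta^{-3}$ occurs at rate about $\eta^{3\alpha}$. The two rates match when $3\alpha=4$.

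**Spikes precede the edge.** With noiseless labels, the loss stays at its minimum until the mean-square threshold $s_2$. Between $s_2$ and $s_{4/3}$, the exponent in (4) rises continuously from $0$ to $2$, while (3) continues to hold. SGD therefore spends order $\eta^{-4}$ steps near minima that are mean-square unstable, and keeps sharpening there.

**Very small label noise moves the edge.** Label noise replaces the forcing $\eta^2$ by $\eta^\gamma$, so the balance becomes $(1+\gamma)\alpha=4$. Noise that is invisible in (3) thus shifts the edge by an amount of order $1/\eta$.

**Dependence on the batch size.**

**Corollary 2.** *As $B\to\infty$, $\mu_1s_\alpha\to2$. If $\Sigma_x=I$, then $s_\alpha$ is the unique positive root of*

$$\mathbb E\Big[\big(1-s\chi^2_B/B\big)^2+s^2\chi^2_B\,\chi^2_{d_x-1}/B^2\Big]^{\alpha/2}=1,$$

*where the two chi-squared variables are independent. In particular, $s_2=2B/(B+d_x+1)$.*

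## 5 General theory

The drift toward sharpness does not need a linear encoder. Consider a finite dataset $(x_i,y_i)_{i\le n}$, the square loss, minibatches sampled with replacement, and

$$f_\theta(x)=U\big(W\psi_\omega(x)+b\big),$$

where the backbone $\psi_\omega$ is real analytic in $\omega$. We make three assumptions:

- The $n$ codes $W\psi_\omega(x_i)+b\in\mathbb R^h$ can take arbitrary values. This holds if the feature vectors are linearly independent for some $\omega$.
- The matrix $\sum_iy_iy_i^T$ has a gap after its $h$-th eigenvalue.
- Some label has nonzero components both in the top $h$-dimensional eigenspace and in its complement.

**Theorem 2.** *Start SGD at any global minimum. For all $M,a>0$ there is $t$ such that the following holds with probability tending to one as $\eta\to0$. Some step $k\le t\eta^{-2}$ has $T>M$ or $|\omega|>M$, and $\mathcal E\le a$ up to that step.*

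*Proof.* Put $q=|U|^2-|W|^2-|b|^2$. As in Lemma 1, $\Delta q=\eta^2(|g_U|^2-|g_W|^2-|g_b|^2)$, where $g$ is the minibatch gradient. At a global minimum, the Eckart–Young theorem shows that $f_\theta(x_i)$ is the projection of $y_i$ on the top eigenspace. This space is the range of $U$, so $g_W=g_b=0$. The third assumption gives $\mathbb E|g_U|^2>0$. The Hessian is positive semidefinite there, so $T\ge\operatorname{Tr}\nabla_b^2L=|U|^2$.

The set $\mathcal K=\{|U|^2\le M+2,\ |\omega|\le M,\ q\ge q_0-1\}$ is compact. An analytic function has finitely many critical values on a compact set. We may therefore shrink $a$ so that, on a compact neighborhood of $\mathcal K$, $\mathcal E$ has no critical value in $(0,a]$, and $\mathcal E\le a$ implies both $\mathbb E\Delta q\ge c\eta^2$ and $T\ge|U|^2-1$.

In $\mathcal K$, the increments of $\mathcal E$ are $O(\eta)$. Their conditional mean is at most $-c'\eta$ when $\mathcal E\in[a/2,a]$. By Azuma's inequality and a union bound, this interval is crossed upward within $t\eta^{-2}$ steps with probability $O(\eta^{-4}e^{-c''/\eta})$.

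The martingale part of $q$ has variance $O(\eta^2)$ over this horizon. Hence $q_k\ge q_0+c\eta^2k-o(1)$ up to the exit from $\mathcal K$. Since $q\le M+2$ on $\mathcal K$, the exit occurs before $t\eta^{-2}$ if $t$ is large. It occurs through $|U|^2>M+2$ or $|\omega|>M$. ∎

## 6 Related works

**Noise-driven sharpening.** Ziyin et al. [3] derived the drift of conserved charges under SGD and noted that its equilibrium can lie at infinity. Xu et al. [1] computed the sharpness at the minimal-fluctuation solution. The closest work is [2]. The growth of the decoder in undercomplete linear autoencoders, its effective dynamics, and the prediction that it ends at a stability boundary are due to that paper. Theorem 1 adds a proof for the discrete iteration with a general teacher, the identity of the boundary, the spike law and the onset of divergence. The general limit theorem of Li, Wang and Arora [11] covers order $\eta^{-2}$ steps at bounded sharpness, so it does not reach this regime.

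**Edge of stability.** Self-stabilization [12] explains the edge for gradient descent, assuming progressive sharpening. It is extended to SGD in [13]. The criteria of [6–9] decide whether a given minimum is stable. Here the sharpening is proved, and its rate selects the criterion.

**Heavy tails and catapults.** Random linear recursions have power-law tails [14], a fact applied to SGD in [15]. Catapults were identified in [16]. For a univariate network with zero labels, Gess and Heydecker [17] proved that large spikes have polynomial probability, with a moment exponent, and are the dominant way in which curvature falls. Our exponent results from balancing this effect against the drift of Lemma 1.

## 7 Conclusion

In a narrow two-layer linear network, SGD with any sufficiently small learning rate sharpens along an explicit curve until it meets an edge of stability. For noiseless labels this edge is the threshold of the $4/3$ moment.

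The result has limitations. Theorem 1 assumes two layers and Gaussian inputs, and its divergence statement uses their unbounded support. It is asymptotic in $\eta$, and we have not quantified the corrections at practical learning rates. After the first catapult we prove only the ceiling (iv) and a positive probability of divergence. We do not determine how long a run survives or what the law of the later catapults is.

## Appendix A: Theory

Write $\Sigma=\Sigma_x$, $\xi=\sigma\xi_0$ and $\Xi=1+|X|+|\xi_0|$. The variable $\Xi$ has exponential tails and is independent of the past. Expectation given the past is denoted by $\mathbb E_k$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $\eta$ or on the step. "With high probability" means with probability tending to one.

### A.1 Proof of Lemma 1

Expand $Q'$ using (1). The terms linear in $\eta$ cancel, which gives the identity.

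At a global minimum $UW=\Pi_*V$, where $\Pi_*$ projects on the top $h$ eigenvectors of $\Lambda$, and $U^TR=0$. The Gaussian vectors $Rx$ and $Wx=U^+\Pi_*Vx$ are uncorrelated, hence independent. Since $\mathbb E|Rx|^2=\nu$, the formula for the mean follows. The same independence gives the fluctuation formula in Section 3.2. ∎

### A.2 Proof of Lemma 2

Put $A_s=I-sX$. Suppose that $\Phi$ is continuous, $\alpha$-homogeneous and positive away from zero, and that $a\Phi(v)\le\mathbb E\Phi(vA_s)\le b\Phi(v)$ for all $v$. Iteration gives

$$a^n|v|^\alpha\lesssim\mathbb E|v(I-sX_1)\cdots(I-sX_n)|^\alpha\lesssim b^n|v|^\alpha,\qquad a\le\rho_\alpha(s)\le b. \tag{5}$$

**Step 1: An eigenfunction.** The construction is classical; see [18]. For a probability measure $\pi$ on unit column vectors, define

$$(\mathcal T\pi)(f)=\int\mathbb E\big[|A_s\zeta|^\alpha f(A_s\zeta/|A_s\zeta|)\big]\,d\pi(\zeta).$$

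The map $\pi\mapsto\mathcal T\pi/(\mathcal T\pi)(1)$ is weakly continuous, so it has a fixed point by the Schauder–Tychonoff theorem. For this $\pi$, the function $\Phi(v)=\int|v\zeta|^\alpha d\pi(\zeta)$ satisfies $\mathbb E\Phi(vA_s)=\rho\,\Phi(v)$ for a constant $\rho$.

The zeros of $\Phi$ form a proper subspace. This subspace is invariant under every matrix in the support of $X$, which includes all $xx^T$. It is therefore $\{0\}$. Thus $\Phi$ is positive away from zero and strictly convex, and (5) gives $\rho=\rho_\alpha(s)$.

For $(\beta,s')$ near $(\alpha,s)$, apply (5) with $\Phi^{\beta/\alpha}$. This proves that $\rho$ is jointly continuous. With a finite cover, it also proves the uniform convergence on compact intervals where $\rho_\alpha\ne1$.

**Step 2: A single crossing.** Let $\rho_\alpha(s)\le1$ and $0<a<1$. We have $vA_{as}=(1-a)v+a\,vA_s$, and $vX\ne0$ almost surely for $v\neq0$. Strict convexity gives $\mathbb E\Phi(vA_{as})<\Phi(v)$. By compactness of the sphere, $\rho_\alpha(as)<1$.

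For small $s$ we have $\mathbb E|vA_s|^\alpha=1-\alpha s\,v\Sigma v^T+o(s)<1$, uniformly over unit $v$. Jensen's inequality gives $\rho_\alpha(s)\ge|1-s\mu_1|^\alpha$. Hence there is a single crossing $s_\alpha$, and $s_\alpha\le2/\mu_1$.

**Step 3: Dependence on $\alpha$.** Take $s=s_\alpha$ and $\beta>\alpha$. For $v\neq0$, the variable $\Phi(vA_s)$ is not constant, so $\mathbb E\Phi(vA_s)^{\beta/\alpha}>\Phi(v)^{\beta/\alpha}$. Hence $s_\beta<s_\alpha$, which also makes the bound $2/\mu_1$ strict. Continuity of $s_\alpha$ follows from the continuity of $\rho$ and the strict inequalities on both sides of the crossing. ∎

### A.3 Proof of Theorem 1

**Coordinates.** Rotate the outputs so that $\Lambda$ is diagonal. The subscripts $\parallel$ and $\perp$ select the first $h$ rows and the remaining rows, or the corresponding diagonal blocks of $\Lambda$. For $U$ of rank $h$, put

$$\Pi=UU^+,\qquad N=(I-\Pi)V,\qquad E=\Pi R,\qquad F=UW=\Pi V-E,$$

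and let $N_*=(I-\Pi_*)V$. We have $2\mathcal E=\operatorname{Tr}(\Pi_*-\Pi)\Lambda+\operatorname{Tr}E\Sigma E^T$, so the eigenvalue gap gives

$$\mathcal E\asymp|\Pi-\Pi_*|^2+|E|^2. \tag{6}$$

Small $\mathcal E$ forces $U$ to have rank $h$. Near $\Pi_*$, put $Z=U_\perp U_\parallel^{-1}$. Then $|Z|\asymp|\Pi-\Pi_*|$, and

$$(I-\Pi)\Lambda\Pi=\begin{pmatrix}-Z^T\\ I\end{pmatrix}(I+ZZ^T)^{-1}(\Lambda_\perp Z-Z\Lambda_\parallel)(I+Z^TZ)^{-1}\begin{pmatrix}I&Z^T\end{pmatrix}. \tag{7}$$

This matrix has norm $\asymp|Z|$.

At sharpness of order $1/\eta$ we use

$$u=\eta^{1/2}U,\quad w=\eta^{-1/2}W,\quad K=u^Tu,\quad e=u^+V-w,\quad z=\eta|e|,\quad \phi=\eta^2+\sigma\asymp\eta^\gamma.$$

Then $E=ue$, and (1) becomes

$$\Delta u=\eta^2\Gamma w^T,\qquad e'=e-KeX-u^T\xi+\Delta(u^+)V. \tag{8}$$

Let $\mathcal R_M$ be the set of states with $\operatorname{spec}K\subset[1/M,M]$ and $z\le M$. Outside a neighborhood of the compact set of $u$ under consideration, we replace $u^+$ and other smooth functions of $u$ by smooth, compactly supported extensions. This can affect their values only at an exit step. On $\mathcal R_M$,

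$$|\Delta u|\lesssim(\eta^2+z^2)\Xi,\qquad |e'|\lesssim(|e|+\phi)\Xi. \tag{9}$$

The proof uses Lemmas 3–7, which follow it. Lemma 3 brings SGD to step $k_1=\lfloor t_0\eta^{-4}\rfloor$, where $t_0$ is an arbitrarily small constant. For any $\delta\to0$ with $\delta\ge\eta\phi$, Lemma 7 then gives the first limit in (3), with error $O(\sqrt{t_0})$, until $z$ exceeds $\delta$. Let $\tau$ be that time, capped at $t\eta^{-4}$. To apply Lemma 6, we also stop if the spectral bounds supplied by Lemma 7 fail. With high probability this does not change $\tau$.

**Step 1: Before the edge.** Let $\beta>\alpha_*$, $t<t_\beta$ and $\delta=1/\log(1/\eta)$. For small $t_0$, Lemma 7 gives $K_k\preceq sI$ up to $\tau$, for some $s<s_\beta$. Since $e_{k_1}\to0$, Lemma 6(b) yields

$$\max_{k_1\le k\le\tau}|e_k|\le o(1)+O_{\Pr}\big(\eta^{\gamma-4/\beta}\big). \tag{10}$$

As $1+\gamma-4/\beta>0$, $\max z_k$ is at most a positive power of $\eta$ with high probability. So $\tau$ equals its cap, and $\eta|W_k|^2\lesssim\eta^2+z_k^2\to0$. Before $k_1$, both matrices in (3) are $O(\sqrt{t_0})$ and $W_k$ is bounded. Letting $t_0\to0$ proves (3).

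Lemma 6(a) gives $\sum|e_k|^2=o(\eta^{-2})$. Together with (6) and Lemmas 3 and 7, this completes (i).

By (6) and (10), $\tau_{\rm cat}>t\eta^{-4}$ with high probability. Taking $t=t_\alpha$ and $\beta\uparrow\alpha$ in (10) proves both upper bounds in (ii).

**Step 2: Large spikes must occur.** Let $\beta>1$ and $t>t_\beta$. Let $\delta\to0$ satisfy $\delta\ge\eta\phi$ and

$$\big(\delta\log(1/\eta)/(\eta\phi)\big)^\beta=o(\eta^{-4}). \tag{11}$$

Suppose that $z_k\le\delta$ from $k_1$ to $t\eta^{-4}$. For small $t_0$ and a suitable $s>s_\beta$, Lemma 7 gives order $\eta^{-4}$ steps with $\lambda_{\max}(K_k)\ge s$. By Lemma 6(a) and (6), all but $o(\eta^{-2})$ of them have $\mathcal E_k\le c$, for any fixed $c$. By Lemma 6(c), (11) and Markov's inequality, this event has vanishing probability. Hence, with high probability,

$$\max_{k\le t\eta^{-4}}\mathcal E_k\gtrsim\delta^2\eta^{-2}. \tag{12}$$

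For the lower bound in (4), take $t=t_\alpha$, $\beta>\alpha$ and $\delta=\eta^{1+\gamma-4/\beta}/\log^2(1/\eta)$. Then let $\beta\downarrow\alpha$.

If $t>t_*$, choose $\beta\in(1,\alpha_*)$ with $t_\beta<t$. Now (11) holds for every $\delta\to0$. The choice $\delta=\log^{-1/4}(1/\eta)$ gives $\tau_{\rm cat}\le t\eta^{-4}$ with high probability. With Step 1, this proves $\eta^4\tau_{\rm cat}\to t_*$.

**Step 3: Divergence.** Let $t_*<t'<t$. At time $t'$, (12) holds however slowly $\delta$ tends to zero. By a diagonal argument, there is a fixed $a>0$ such that

$$\Pr\Big(\max_{k\le t'\eta^{-4}}\eta|R_k|\ge a\Big)\ge\tfrac12$$

for all small $\eta$. Apply Lemma 4, with $A$ large, at the first such step. Since $\mathcal E\asymp|R|^2$ for large $R$, this completes (iii).

**Step 4: The ceiling.** By (2), the states from step $t_*\eta^{-4}/2$ until just before $\tau_M$ lie in $\mathcal R_{M'}$ for some $M'$. At those with $\mathcal E\le1$, (2) also gives $\eta\lambda_{\max}(\nabla^2L)=\mu_1\lambda_{\max}(K)+o(1)$.

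Choose $\alpha\in(1,\alpha_*)$ with $s_\alpha<s:=s_*+a/(2\mu_1)$. Lemma 6(c), with $\delta=M'$, bounds the expected count by $O(\eta^{-(1+\gamma)\alpha}\log^\alpha(1/\eta))$. Since $(1+\gamma)\alpha<4$, this proves (iv). ∎

We now prove the five technical lemmas.

**Lemma 3 (Reaching sharpness of order $1/\eta$).** *There is $C_0$ such that the following holds for every sufficiently small $t_0>0$, with $k_1=\lfloor t_0\eta^{-4}\rfloor$. With high probability,*

$$\mathcal E_k+|W_k|\le C_0,\qquad \eta|U_k|^2\le C_0\sqrt{t_0}\qquad(k\le k_1),$$

*and $K_{k_1}\succeq(\sqrt{t_0}/C_0)I$. Moreover, $\max\{\mathcal E_k:\eta^{-2}\le k\le k_1\}\to0$.*

*Proof.* **Step 1: Gradient flow.** For fixed $t$, SGD tracks gradient flow during its first $t/\eta$ steps. This follows from the inequalities of Doob and Gronwall, applied up to the exit from a ball. By a diagonal argument, there is $k_0\le\eta^{-2}$ such that $\theta_{k_0}$ converges to the limit of the flow, and the earlier iterates stay in a fixed ball with high probability.

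Put $G=U^TU$ and $g_k=(1+\eta^2(k-k_0))^{1/2}$, so that $\eta g_k\le2\sqrt{t_0}$ for $k\le k_1$. Let $\tau$ be the first $k\ge k_0$ at which $k=k_1$, or $\mathcal E_k>c_0$, or $\operatorname{spec}G_k\not\subset[g_k/A,Ag_k]$. We choose $c_0$ small, then $A$ large, and then $t_0$ small. We work on the event $\tau>k_0$, which has high probability. Before $\tau$, $|U|^2\lesssim g$ and $|W|^2\lesssim1/g$.

**Step 2: The loss stays small.** We have

$$\nabla_WL=-U^TE\Sigma,\qquad \nabla_UL\,U^T=-(I-\Pi)\Lambda\Pi+O(|E|).$$

By (6) and (7),

$$|\nabla_UL|^2\lesssim\mathcal E/g,\qquad|\nabla_WL|^2\asymp g|E|^2,\qquad|\nabla L|^2\gtrsim g|E|^2+\mathcal E/g.$$

The residual is updated by

$$R'=R-J_1-J_2,\qquad J_1=\eta(\Gamma W^TW+UU^T\Gamma),\qquad J_2=\eta^2\Gamma F^T\Gamma. \tag{13}$$

Put $b=\eta(1/g+g\sigma)$ and $\hat b=b+\eta g|E|$. Since $|U^T\Gamma|\lesssim\sqrt g(|E|+\sigma)\Xi$, we have $|J_1|\lesssim\hat b\,\Xi$ and $|J_2|\lesssim\hat b^2\Xi^2$. Thus

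$$\Delta\mathcal E=-\langle R\Sigma,J_1\rangle+O(\hat b^2\Xi^4).$$

The inner product has conditional mean $\eta|\nabla L|^2$, and the gradient bounds show that it is $O(\sqrt{\mathcal E}\,\hat b\,\Xi)$. For an integer $n\ge1$, the binomial formula gives

$$\mathbb E_k\Delta(\mathcal E^n)\le-n\eta\,\mathcal E^{n-1}|\nabla L|^2+C(\mathcal E^{n-1}\hat b^2+\hat b^{2n}).$$

If $t_0$ is small in terms of $n$ and $A$, the contribution of $\eta g|E|$ to $\hat b$ is absorbed by the first term. Therefore

$$\mathbb E_k\Delta(\mathcal E^n)\le-c\eta\,\mathcal E^{n-1}\big(g|E|^2+\mathcal E/g\big)+C(b^2\mathcal E^{n-1}+b^{2n}). \tag{14}$$

By Young's inequality, the right side is at most $Cb^2(b^2g/\eta)^{n-1}$. Now $b^2g/\eta\lesssim\eta+\sigma^2/\eta^2$, which is at most a positive power of $\eta$. Fix $n$ so large that the bound is at most $\eta^5$. The maximal inequality then gives $\max_{k_0\le k\le\tau}\mathcal E_k\to0$.

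Next take $n=1$ in (14), multiply by the decreasing weight $\eta/g_k$, and sum. Using $\sum g_k^{-3}\lesssim\eta^{-2}$, we obtain

$$\mathbb E\sum_{k_0\le k<\tau}\eta^2(|E_k|^2+\sigma^2)\lesssim\eta+\sigma^2/\eta^2\to0. \tag{15}$$

**Step 3: The charge grows.** The constants $a_i$ and $A_i$ below do not depend on $A$ or $t_0$. Put

$$Y_k=\mathbb E_k[W\Gamma^T\Gamma W^T]=U^+\,\mathbb E_k[F\Gamma^T\Gamma F^T]\,(U^+)^T.$$

The middle matrix is supported on the range of $U$. By Lemma 1 and continuity, it is close to $\nu\Lambda_h/B$ when $c_0$ is small. Hence $a_1G^{-1}\preceq Y\preceq a_2G^{-1}$.

Let $\tilde Q_k=Q_{k_0}+\eta^2\sum_{k_0\le j<k}Y_j$. By Lemma 1, $Q_k-\tilde Q_k$ has two parts. One is a martingale with variance $\lesssim\sum\eta^4/g_j^2\to0$. The other has norm $\lesssim g_k\sum\eta^2(|E_j|^2+\sigma^2)\Xi_j^2$. By (15),

$$\max_{k_0\le k\le\tau}|Q_k-\tilde Q_k|/g_k\to0.$$

Since $Q\preceq G$, it follows that $\Delta|\tilde Q|^2\le2\eta^2(a_2h+o(1))$. Thus $|Q_k|\le A_1g_k$ for $k\le\tau$, with high probability.

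Let $q$ be a unit eigenvector of $G$, with eigenvalue $l$. Then $W^Tq=F^TUq/l$. The $h$ nonzero singular values of $F$ are bounded above and below, also at step $\tau$ by Step 2. Hence

$$l-a_4/l\le q^TQq\le l-a_3/l.$$

The left inequality gives $G_k\preceq A_2g_kI$. Consequently $Y_j\succeq a_1I/(A_2g_j)$, and summation gives $Q_k\succeq(a_1g_k/A_2-A_3)I$. The right inequality now bounds $l$ below both by a positive constant and by $a_1g_k/A_2-A_3$. So $l\ge g_k/A_4$.

Choose $A>\max(A_2,A_4)$. Then $\tau=k_1$ with high probability, and $\eta g_{k_1}\to\sqrt{t_0}$ gives the claims. ∎

**Lemma 4 (Runaway).** *For all $a,A>0$ there is $p>0$ such that the following holds for small $\eta$. From any state with $\eta|R_k|\ge a$, with probability at least $p$, we have $\eta|R_{k+1+j}|\ge A^{2^j}$ for all $j\ge0$.*

*Proof.* Let $P$ be a vector-valued polynomial of degree at most $4$ in a fixed number of standard Gaussians, and let $\|P\|$ be the norm of its coefficients. The Carbery–Wright inequality [19] and equivalence of norms give

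$$\Pr(|P|\le x\|P\|)\le Cx^{1/4}\qquad(x>0). \tag{16}$$

It follows that, for all $a,A>0$,

$$\inf\big\{\Pr(|P|>A):\text{the nonconstant part of }P\text{ has norm at least }a\big\}>0. \tag{17}$$

Indeed, (16) handles large $\|P\|$. On the remaining compact set, the probability is positive and lower semicontinuous.

Put $r=\eta|R|$. By (13), $\eta R'$ is such a polynomial in the batch. Its part of degree four in the first input $x_1$ is

$$-\eta^3B^{-2}\,Rx_1x_1^T(V-R)^TRx_1x_1^T.$$

Evaluate this at a top right singular vector of $R$. When $r\ge a$ and $\eta$ is small, the result has norm $\gtrsim r^3$, whatever $U$ and $W$ are. By (17), $r'>A$ with probability bounded below. By (16), $\Pr(r'\le r^2)\le Cr^{-1/4}$. Increase $A$ until $C\sum_jA^{-2^j/4}\le1/2$, and iterate. ∎

**Lemma 5 (Moment drift).** *Let $\alpha>1$, and let $J\subset(0,\infty)$ be a compact interval not containing $s_\alpha$. Let $\chi$ be bounded and Lipschitz, and put $e_\chi=\chi(K)e$. There is a function $\Psi\asymp|e_\chi|^\alpha$ of the state such that*

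$$\pm\mathbb E_k\Delta\Psi\ge|e_\chi|^\alpha-C\phi^\alpha-C(z^3/\eta)^\alpha \tag{18}$$

*at every state of $\mathcal R_M$ where $\chi$ vanishes on $\operatorname{spec}K\setminus J$. The sign is $+$ if $J$ lies above $s_\alpha$, and $-$ if it lies below.*

*Proof.* Let $\tilde K$ be $K$ with its eigenvalues clipped to $J$, and let $\mathcal Af=f-\tilde KfX$. In an eigenbasis of $\tilde K$, this map multiplies each row of $f$ by $I-sX$, for some $s\in J$. Let $\mathcal A_1,\mathcal A_2,\dots$ be independent copies with the same $\tilde K$.

By Lemma 2 there is $n$ such that, for all $\tilde K$ and $f$, $\mathbb E|\mathcal A_n\cdots\mathcal A_1f|^\alpha$ is at least $2|f|^\alpha$ in the upper case and at most $|f|^\alpha/2$ in the lower case. Define

$$\psi(\tilde K,f)=4\sum_{m=0}^{n-1}\mathbb E|\mathcal A_m\cdots\mathcal A_1f|^\alpha,\qquad\Psi=\psi(\tilde K,e_\chi).$$

The sum telescopes, so $\pm\big(\mathbb E\psi(\tilde K,\mathcal Af)-\psi(\tilde K,f)\big)\ge2|f|^\alpha$. Also,

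$$|\psi(\tilde K',f+r)-\psi(\tilde K,f)|\lesssim|\tilde K'-\tilde K|\,|f|^\alpha+|f|^{\alpha-1}|r|+|r|^\alpha.$$

Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Hence $\tilde K$ and $\chi(K)$, which are bounded, change by $O(|\Delta u|)$. The hypothesis on $\chi$ gives $Ke_\chi=\tilde Ke_\chi$. With $\varrho=\phi+\eta^2|e|^3=\phi+z^3/\eta$, equations (8) and (9) give

$$e_\chi'=\mathcal Ae_\chi+O(\varrho\,\Xi^2),\qquad|\Delta\tilde K|\,|e_\chi|\lesssim\varrho\,\Xi.$$

Therefore $\pm\mathbb E_k\Delta\Psi\ge2|e_\chi|^\alpha-C(|e_\chi|^{\alpha-1}\varrho+\varrho^\alpha)$. Young's inequality gives (18). ∎

**Lemma 6 (Spike estimates).** *Start at any step $k_1$ from a state in $\mathcal R_M$, and let $\eta\phi\le\delta\le M$. Let $\tau\le t\eta^{-4}$ be a stopping time such that, for $k_1\le k<\tau$, the state lies in $\mathcal R_M$ and $z_k\le\delta$. Sums and counts below run over these $k$, and $\alpha>1$. The following bounds are uniform in the starting state.*

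*(a) The quantity $\mathcal I=\mathbb E\sum z_k^2$ is $O(1)$. It tends to zero if $\delta\to0$.*

*(b) If $\delta\to0$, $s<s_\alpha$, and $K_k\preceq sI$ before $\tau$, then*

$$\Pr\Big(\max_{k_1\le k\le\tau}|e_k|\ge l\Big)\lesssim l^{-\alpha}\big(|e_{k_1}|^\alpha+\eta^{-4}\phi^\alpha\big).$$

*(c) If $s>s_\alpha$, there is $c>0$ such that*

$$\mathbb E\,\#\{k:\lambda_{\max}(K_k)\ge s,\ \mathcal E_k\le c\}\lesssim\big(\delta\log(1/\eta)/(\eta\phi)\big)^\alpha.$$

*Proof.* We may assume $\tau>k_1$.

**Part (a).** Fix $\beta\in(\alpha_*,2)$ and $s_2<s'<s''<s_\beta$. Write $1=\chi_++\chi_-$, with bounded Lipschitz functions such that $\chi_+$ vanishes below $s'$ and $\chi_-$ vanishes above $s''$. Sum (18) with exponent $2$ for $\chi_+$ and with exponent $\beta$ for $\chi_-$. Since $(1+\gamma)\beta>4$, this gives

$$\mathbb E\sum|\eta e_{\chi_+}|^2\lesssim\mathbb Ez_\tau^2+\mathbb E\sum z_k^6+o(1),\qquad
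\mathbb E\sum|\eta e_{\chi_-}|^\beta\lesssim\delta^\beta+\mathbb E\sum z_k^{3\beta}+o(1).$$

By (9), $\mathbb Ez_\tau^4\le\mathbb E\sum z_{k+1}^4\lesssim\delta^2\mathcal I+o(1)$. As $z_k\le M$ before $\tau$, we obtain

$$\mathcal I\lesssim\delta\sqrt{\mathcal I}+\delta^\beta+\mathbb E\sum z_k^3+o(1).$$

The last expectation is at most $\delta\mathcal I$, so $\mathcal I\to0$ if $\delta\to0$.

In general, it is at most $a\mathcal I+M^3\,\mathbb E\#\{k:z_k>a\}$, for any $a>0$. By Lemma 4, a step with $z_k>a$ is followed by an exit from $\mathcal R_M$ with conditional probability at least $p(a)>0$. The expected number of such steps is therefore at most $1/p(a)$. Taking $a$ small gives $\mathcal I=O(1)$.

**Part (b).** Use (18) with $\chi=1$ and the minus sign. The term $(z^3/\eta)^\alpha\le\delta^{2\alpha}|e|^\alpha$ is absorbed, so $\mathbb E_k\Delta\Psi\le C\phi^\alpha$. The maximal inequality gives the claim.

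**Part (c).** Choose $\chi$ equal to $1$ on $[s,\infty)$ and equal to $0$ below some $s'\in(s_\alpha,s)$. Put $\bar\Psi=\max(\Psi,A\phi^\alpha)$, with $A$ large. We claim that, for some $p>0$,

$$\mathbb E_k\Delta\bar\Psi\ge p\,\phi^\alpha\,\mathbf 1\{k\text{ is counted}\}-C(z^3/\eta)^\alpha. \tag{19}$$

If $\Psi\ge A\phi^\alpha$, this follows from (18). Otherwise $\Delta\bar\Psi\ge0$. It then suffices to show that, at a counted step, $\Psi'\ge2A\phi^\alpha$ with probability bounded below.

At such a step $|e|+|\Pi-\Pi_*|\lesssim\sqrt c$. Let $q$ be a top unit eigenvector of $K$, with eigenvalue $l\ge s$. Put $v=q^Te/\phi$ and $v_1=q^Tu^+V$. Then $v$ is bounded, because $q^Te=q^Te_\chi$. Also $|v_1|\asymp1$, because $uq$ is close to the top eigenspace of $\Lambda$.

The differential of the pseudoinverse is $du^+=-u^+\,du\,u^++K^{-1}du^T(I-\Pi)$. Substituting it in (8) gives

$$\frac{q^Te_\chi'}{\phi}=v-l\,vX+\frac{\eta^2}{l\phi}\,v_1XN_*^TN_*-\frac\sigma\phi\,(uq)^T\xi_0+O\big((\sqrt c+\phi)\Xi^2\big).$$

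The main term is a Gaussian polynomial. Its parameters $(v,l,v_1,uq,\sigma/\phi)$ range over a compact set that does not depend on small $c$, and $\eta^2/\phi=1-\sigma/\phi$.

No member of this family is constant. If $\sigma/\phi>0$, it depends on the label noise. If $\sigma/\phi=0$, constancy would give

$$(v_1x)\,N_*^TN_*x=l^2(vx)\,x\qquad\text{for all }x.$$

Almost every $x$ would then be an eigenvector of $N_*^TN_*$, so this matrix would be scalar. That is impossible, because $N_*\ne0$ and $N_*$ annihilates the nonzero matrix $\Sigma V^T\Pi_*$.

By compactness and (17), the main term exceeds any fixed level with probability at least some $p_1>0$. Choose $c$ so small that the error exceeds $1$ with probability at most $p_1/2$. This proves (19).

Now sum (19) and multiply by $\eta^\alpha$. The expected count, multiplied by $(\eta\phi)^\alpha$, is

$$\lesssim(\eta\phi)^\alpha+\mathbb Ez_\tau^\alpha+\mathbb E\sum z_k^{3\alpha}.$$

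By (9), $z_\tau\lesssim\delta\max_k\Xi_k$, and this maximum has $L^\alpha$ norm $O(\log(1/\eta))$. By (a), the last term is $\lesssim\delta^{3\alpha-2}\lesssim\delta^\alpha$. ∎

**Lemma 7 (The sharpening law).** *Take $t_0$ and $k_1$ as in Lemma 3, and fix $t>t_0$. Let $\delta\to0$ with $\delta\ge\eta\phi$. Let $\tau$ be the first $k\ge k_1$ with $z_k>\delta$, capped at $t\eta^{-4}$. There is $M$ such that, with high probability and uniformly for $k_1\le k\le\tau$,*

$$\operatorname{spec}K_k\subset[1/M,M],\qquad\Pi_k=\Pi_*+o(1),\qquad
\big|u_ku_k^T-(2\nu\eta^4k\Lambda_h/B)^{1/2}\big|\le C_1\sqrt{t_0}+o(1).$$

*The constant $C_1$ does not depend on $t_0$.*

*Proof.* Stop also when $\operatorname{spec}K$ leaves $[1/M,M]$ or $|Z|$ exceeds a small constant $r$. We will show that, with high probability, neither happens. Lemma 6(a) gives $\mathbb E\sum z_k^2\to0$. By (9), $\mathbb E\sum|\Delta u_k|^3\to0$. All increments of $u$ are therefore small, and the extensions of smooth functions agree with the original functions at the last step too.

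**Step 1: Increments.** Put $S=u_\parallel u_\parallel^T$. For $j>h$, let $\zeta_j^T$ be the row of $Z$ belonging to output $j$, and let $D_j=\Lambda_\parallel-\lambda_jI\succ0$. Define the error sizes

$$m=\eta^2(|Z|+|e|+\phi)+z^2,$$

$$\mathfrak n=\eta^2\big(|Z|^3+|Z||e|+\phi|Z|^2\big)+z^2+\eta^4(|Z|+|e|+\phi).$$

They satisfy $m\,(m+\eta^2+z^2+|Z|^2)\lesssim\mathfrak n$. Since $N_\parallel=O(|Z|)$, we have $|\Delta u_\parallel|\lesssim m\,\Xi$. By (7), $|\mathbb E_k\Delta u|\lesssim m$.

The increment of $S$ is

$$\Delta S=\eta^2(\Gamma_\parallel F_\parallel^T+F_\parallel\Gamma_\parallel^T)+\Delta u_\parallel\Delta u_\parallel^T.$$

Use $\mathbb E_k\Gamma F^T=(N+ue)\Sigma(\Pi V-ue)^T$ and the upper left block of (7). With $\operatorname{Sym}A=A+A^T$, this gives

$$\mathbb E_k\Delta S=\eta^2\operatorname{Sym}\Big(\sum_j\zeta_j\zeta_j^TD_j+u_\parallel e\Sigma V_\parallel^T\Big)+O(\mathfrak n),\qquad\mathbb E_k|\Delta S|^2\lesssim\mathfrak n. \tag{20}$$

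Taylor's formula gives $\Delta Z=\eta^2(\Gamma_\perp-Z\Gamma_\parallel)F_\parallel^TS^{-1}+O(|\Delta u|^2)$. Here

$$\Gamma_\perp-Z\Gamma_\parallel=(V_\perp-ZV_\parallel)X+\xi_\perp-Z\xi_\parallel,\qquad
F_\parallel=(I+Z^TZ)^{-1}(V_\parallel+Z^TV_\perp)-u_\parallel e.$$

Therefore

$$\Delta Z=\eta^2V_\perp XV_\parallel^TS^{-1}+O(m\,\Xi^2),$$

$$\mathbb E_k\Delta\zeta_j=-\eta^2S^{-1}D_j\zeta_j+O\big(\eta^2(|Z|^3+|e|)+\eta^4+z^2\big).$$

The coordinates of $Vx$ are independent. So row $j$ of $V_\perp XV_\parallel^T$ is centered and has covariance $\lambda_j\Lambda_\parallel/B$.

Let $\mathcal L_jH=S^{-1}D_jH+HD_jS^{-1}$. This map is invertible, because $S^{-1}D_j$ has positive eigenvalues. Define $H_j(S)$ by $\mathcal L_jH_j=(\lambda_j/B)S^{-1}\Lambda_\parallel S^{-1}$, or equivalently by

$$D_jH_jS+SH_jD_j=(\lambda_j/B)\Lambda_\parallel. \tag{21}$$

The preceding estimates and (8) give

$$\mathbb E_k\Delta(\zeta_j\zeta_j^T)=-\mathcal L_j\big(\eta^2\zeta_j\zeta_j^T-\eta^4H_j\big)+O(\mathfrak n),\qquad
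\mathbb E_k\Delta(\eta^2e)=-\eta^2Ke\Sigma+O(\mathfrak n). \tag{22}$$

**Step 2: The subspace stays in place.** Let $\mathcal V=\sum_j\zeta_j^TD_j\zeta_j\asymp|Z|^2$. For small $r$, (22) and Young's inequality give

$$\mathbb E_k\Delta\mathcal V\le-c\eta^2|Z|^2+C(\eta^4+z^2).$$

Hence $\mathbb E\sum\eta^2|Z_k|^2=O(1)$. Since $|\Delta Z|\lesssim(\eta^2+z^2)\Xi$, we also have

$$\mathbb E_k\Delta(\mathcal V^2)\le C(\eta^4|Z|^2+z^2+\eta^8).$$

The expected sum of the right side tends to zero, and $Z_{k_1}\to0$ by Lemma 3. Thus $\max|Z_k|\to0$. These bounds and the Cauchy–Schwarz inequality give $\sum\mathfrak n_k\to0$.

**Step 3: Averaging.** We use a corrector, as in the perturbed test function method [20]. For an adapted process $Y_k$ and bounded adapted linear maps $\mathsf A_k$,

$$\mathsf A_k\mathbb E_k\Delta Y_k=\Delta(\mathsf A_kY_k)-(\Delta\mathsf A_k)Y_{k+1}-\mathsf A_k(\Delta Y_k-\mathbb E_k\Delta Y_k).$$

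Suppose that

$$\max|Y_k|\to0,\qquad\mathbb E_k\big[|\Delta Y_k|^2+|\Delta\mathsf A_k||Y_{k+1}|\big]\lesssim\mathfrak n_k.$$

Then all partial sums of the left side tend to zero uniformly. The first term on the right telescopes. For the other two, stop when $\sum\mathfrak n_k$ exceeds a small constant, and use the inequalities of Markov and Doob.

By (9) and Steps 1–2, the hypotheses hold in the following two cases:

- $Y=\zeta_j\zeta_j^T$ and $\mathsf A=\mathcal L_j^{-1}$. This map depends only on $u_\parallel$, so $|\Delta\mathsf A|\lesssim m\,\Xi$.
- $Y=\eta^2e$ and $\mathsf Af=u_\parallel K^{-1}fV_\parallel^T$. Here $|\Delta\mathsf A|\lesssim(\eta^2+z^2)\Xi$ and $|Y|+|Y'|\lesssim m\,\Xi$.

By (22), when summing (20) we may therefore replace $\eta^2\zeta_j\zeta_j^T$ by $\eta^4H_j$ and drop the term containing $e$. The martingale part of $S$ vanishes by (20). Uniformly in $k$,

$$S_k=S_{k_1}+\eta^4\sum_{k_1\le l<k}\mathcal F(S_l)+o(1),\qquad\mathcal F(S)=\sum_{j>h}(H_jD_j+D_jH_j).$$

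By Gronwall's inequality, $S_k$ follows the solution of $\dot S=\mathcal F(S)$ with $S(t_0)=S_{k_1}$, at time $\eta^4k$.

**Step 4: Solving the limit equation.** The matrix $S(t_0)$ need not commute with $\Lambda_\parallel$. We show that $|S|^2$ grows at an exact rate, and that the diagonal alone accounts for all of this growth.

Taking the trace of (21) gives

$$\frac d{dt}|S|^2=\frac{2\nu}B\operatorname{Tr}\Lambda_\parallel. \tag{23}$$

If $q$ is a unit eigenvector of $S$ with eigenvalue $l$, then (21) gives $q^T\mathcal Fq=\nu\,q^T\Lambda_\parallel q/(Bl)>0$. So $\lambda_{\min}(S)$ does not decrease. The solution thus stays in a compact set of positive definite matrices determined by $t_0$ and $t$. The spectra of $K$ and $S$ differ by $o(1)$. For large $M$, the extra stopping rules are therefore not triggered, with high probability.

Fix $j$, and put $\tilde H=D_j^{1/2}H_jD_j^{1/2}$ and $\tilde S=D_j^{-1/2}SD_j^{-1/2}$. Equation (21) becomes $\tilde H\tilde S+\tilde S\tilde H=(\lambda_j/B)\Lambda_\parallel D_j^{-1}$, so

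$$\tilde H=\frac{\lambda_j}B\int_0^\infty \exp(-x\tilde S)\,\Lambda_\parallel D_j^{-1}\exp(-x\tilde S)\,dx.$$

The $(i,i)$ entry of the integrand is a sum of nonnegative terms. Keep only the $i$-th term, and use Jensen's inequality $\exp(-x\tilde S)_{ii}\ge\exp(-x\tilde S_{ii})$. This gives $\tilde H_{ii}\ge\lambda_j\lambda_i/(2BS_{ii})$. Since $\mathcal F_{ii}$ is twice the sum of these entries over $j$,

$$\dot S_{ii}\ge\frac{\nu\lambda_i}{BS_{ii}}.$$

Let $\bar S(t)=(2\nu(t-t_0)\Lambda_\parallel/B)^{1/2}$. The last inequality gives $S_{ii}\ge\bar S_{ii}$, and hence $\langle S,\bar S\rangle\ge|\bar S|^2$. By (23),

$$|S-\bar S|^2\le|S|^2-|\bar S|^2=|S(t_0)|^2\le C_0^2t_0.$$

Finally, $\bar S(t)$ differs from $(2\nu t\Lambda_\parallel/B)^{1/2}$ by $O(\sqrt{t_0})$, and $uu^T=(S\oplus0)+O(|Z|)$. This proves the lemma. ∎

### A.4 Proof of Corollary 1

By (3), $\eta(1+|U||W|+|W|^2)\to0$, and the eigenvalues of $\eta U^TU$ converge to $\sqrt{2\nu\lambda_it/B}$ for $i\le h$. The claim follows from (2). ∎

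### A.5 Proof of Corollary 2

Minkowski's inequality and (5) give

$$\rho_\alpha(s)^{1/\alpha}\le\|I-s\Sigma\|_{\rm op}+s\big(\mathbb E|X-\Sigma|^\alpha\big)^{1/\alpha}.$$

For fixed $0<s<2/\mu_1$, the right side is below one when $B$ is large. Since $s_\alpha<2/\mu_1$, the limit follows.

If $\Sigma=I$, rotation invariance and (5) give $\rho_\alpha(s)=\mathbb E|v(I-sX)|^\alpha$ for any unit $v$. The component of $vX$ along $v$ is $\chi_B^2/B$. Given this component, the remaining part is a centered Gaussian vector in dimension $d_x-1$, with covariance $(\chi_B^2/B^2)I$. This gives the stated equation. For $\alpha=2$ it reads $1-2s+s^2(B+d_x+1)/B=1$. ∎
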